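\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{microtype,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\title{Local and global spectral laws for biased orientations of random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand \DD{\mathcal D}
\newcommand \BB{\mathcal B}
\newcommand \LL{\mathcal L}
\newcommand \RR{\mathbb R}
\newcommand \CC{\mathbb C}
\newcommand \EE{\mathbb E}
\newcommand \PP{\mathbb P}
\newcommand \one{\mathbf 1}
\newcommand \scm{\mu_{\mathrm{sc}}}
\newcommand \scp{\rho_{\mathrm{sc}}}
\newcommand \msc{m_{\mathrm{sc}}}
\newcommand \Cau{\mathsf C}
\newcommand \wprob{\xrightarrow{\mathrm{w},\,\PP}}
\newcommand \prob{\xrightarrow{\PP}}
\DeclareMathOperator{\Tr}{Tr}
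\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=*,itemsep=4pt}

\begin{document}
\maketitle

\begin{abstract}
Let $H_n$ be the second-kind Hermitian adjacency matrix of the random graph
$G(n,p)$ with each edge pointing to its larger endpoint with probability
$p'\ge\frac12$, and let $\nu$ be the variance of an off-diagonal entry.
Mohar proved a global semicircle law for $H_n/\sqrt{n\nu}$ when
$n\nu\to\infty$. We show that if also $np/\log n\to\infty$, then this law
holds simultaneously on all intervals of length at least $n^{-1+\varepsilon}$
in a compact part of $(-2,2)$, however slowly $n\nu$ diverges. We also treat
bounded $n\nu$. If $n(1-p)$ and $n(1-p')$ have finite limits, not both zero, we
prove a local law for $H_n$ on the same scale, in every bounded range of
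energies. The limit is now a Cauchy distribution convolved with the spectral
measure of a weighted Poisson Galton--Watson tree. In both cases the
corresponding eigenvectors are delocalized outside a set of polylogarithmically
many vertices. Finally, we determine the global limits along subsequences for
all parameters, and show that $n\nu\to\infty$ is necessary for a semicircle law.
\end{abstract}

\section{Introduction}

Take the Erd\H{o}s--R\'enyi graph $G(n,p)$ on $[n]=\{1,\dots,n\}$ and orient its
edges independently, so that an edge points to its larger endpoint with
probability $p'$. This random oriented graph is denoted by $\DD(n,p,p')$. The
parameters may depend on $n$, and $p=1$ gives biased tournaments. We consider
its Hermitian adjacency matrix of the second kind \cite{Mohar2020}, written
$H_n$. The entries above the diagonal are independent and have variance
$\nu=p(1-p)+3p^2p'(1-p')$.

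Mohar \cite[Theorem~1]{Mohar2026} proved that the spectral measure of
$H_n/\sqrt{n\nu}$ converges to the semicircle distribution whenever
$n\nu\to\infty$. His theorem counts eigenvalues in fixed intervals with an
error $o(n)$. He asked what the limits are when $n\nu$ stays bounded
\cite[Section~6.5]{Mohar2026}. For the skew-adjacency matrix, unbiased
orientations were studied by Chen, Li and Lian \cite{CLL}, and the fine spectrum
of uniform tournaments by Sosoe and Smilansky \cite{SS}. Kunisky, Spielman, Wein
and Yu \cite{KSWY} analysed the largest eigenvalue of weakly biased tournaments.

A \emph{local law} counts eigenvalues in intervals that contain only
$n^\varepsilon$ of them. For Wigner matrices with a general mean, local laws are
due to He, Knowles and Rosenthal \cite{HKR} and, in greater generality, to
Cipolloni, Erd\H{o}s and Henheik \cite{CEH}. These works give sharp error terms,
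which we do not attempt, but in our model their moment assumptions require $\nu$
to stay away from zero. For sparse matrices with a mean of rank one, the local
law of Erd\H{o}s, Knowles, Yau and Yin \cite{EKYY} was extended by He, Knowles
and Marcozzi \cite{HKM} down to row variance $C\log n$. Diagonal deformations
are treated by Lee and Yeo \cite{LY}. See \cite{HK,BU} for more recent work on
$G(n,p)$. For that model, a law that is uniform over all short intervals fails
below the logarithmic threshold, because of isolated vertices. In bounded
degree, such a law was proved for random regular graphs by Bauerschmidt, Huang
and Yau \cite{BHY}.

We prove two theorems. The first shows that the logarithmic barrier for the row
variance $n\nu$ is absent in $\DD(n,p,p')$, provided that $np/\log n\to\infty$.
Under this density condition, which every tournament satisfies, Mohar's
hypothesis $n\nu\to\infty$ already gives the semicircle law in the bulk on the
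scale $n^{-1+\varepsilon}$. A local law on this scale persists, with another
limit and at bounded energies, for a transitive tournament in which only
$\Theta(n)$ random arcs are deleted or reversed. The second theorem lists the
global limits for all parameters and answers Mohar's question.

The main difficulty is the range $n\nu=O(\log n)$. Here $H_n$ is the matrix of
the transitive tournament plus a very sparse random matrix. We rewrite the
resolvent equation as the propagation of a wave along $1,2,\dots,n$, scattered
at the altered arcs. Each scattering typically removes part of the wave, so
almost nothing returns to the source. The effect of the tournament is then a
shift of the spectral parameter by $\omega=(1+i\sqrt3)/2$. A separate argument,
which follows a large wave through the graph, confines trapped waves to
polylogarithmically many vertices.

Several ideas are borrowed. The scattering picture is familiar from quantum
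graphs \cite{KS}. That Cauchy disorder acts as an imaginary shift goes back to
Lloyd \cite{Lloyd}, and the form of our global limit is what freeness over the
diagonal \cite{ACDGM} would suggest. The limit for sparse graphs and its
recursive description come from \cite{KSV,BL}. The descent in the spectral
scale is the usual one \cite{EKYY}, and Lemma~\ref{lem:quadratic} is a variant
of the estimates in \cite{HKM}. The principle behind Lemma~\ref{lem:decouple},
that only a few randomly attached edges can be correlated through the resolvent,
is used in \cite{BHY}.

\section{The model, normalization, and limiting measures}

\subsection{The random matrix}

For each pair $u<v$, independently, there is no edge with probability $1-p$, an
arc $u\to v$ with probability $pp'$, and an arc $v\to u$ with probability
$p(1-p')$. An arc $u\to v$ gives the entries $H_{uv}=\omega$ and
$H_{vu}=\overline\omega$ of $H=H_n$. All other entries are zero. Exchanging $p'$
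and $1-p'$ amounts to conjugating $H$, so \emph{we assume $p'\ge\frac12$
throughout}. Put
\[
 \nu=p(1-p)+3p^2p'(1-p'),\qquad s=\sqrt{n\nu}.
\]
For $u\ne v$, the centered entry $H_{uv}-\EE H_{uv}$ has variance $\nu$ and
modulus at most $2$, and $\EE H_{uv}$ depends only on the sign of $v-u$.

We write $\mu_A$ for the empirical eigenvalue distribution of a Hermitian matrix
$A$, and $\wprob$ for weak convergence in probability.

\subsection{Three limiting measures}

The Stieltjes transform of a probability measure $\mu$ is
$m_\mu(z)=\int(x-z)^{-1}d\mu(x)$, where $\im z>0$. The \emph{semicircle
distribution} $\scm$ has density $\scp(x)=\frac1{2\pi}\sqrt{(4-x^2)_+}$. Its
transform satisfies $|\msc|\le1$, and the roots of $x^2+zx+1$ are $\msc(z)$ and
$1/\msc(z)$. Hence
\begin{equation}\label{eq:stability}
 |x^2+zx+1|\ge|x-\msc(z)|\,\im\msc(z)\qquad\text{whenever }\im x\ge0 .
\end{equation}

For $\kappa_1,\kappa_2\ge0$, let $\mathbb T(\kappa_1,\kappa_2)$ be the following
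weighted Galton--Watson tree with root $o$. Each vertex has a
Poisson$(\kappa_1)$ number of children attached by edges of weight $1$ and,
independently, a Poisson$(\kappa_2)$ number attached by edges of weight
$\sqrt3$. Its weighted adjacency operator is almost surely essentially
self-adjoint (Lemma~\ref{lem:tree}). The \emph{tree measure}
$\tau_{\kappa_1,\kappa_2}$ is the expected spectral measure of this operator at
the root. In particular, $\tau_{0,0}=\delta_0$.

Finally, $\Cau$ is the \emph{Cauchy distribution} with density
$\sqrt3/(2\pi(x^2+x+1))$. Since $m_\Cau(z)=-1/(z+\omega)$, its ordinary
convolution with a probability measure $\tau$ satisfies
\begin{equation}\label{eq:shift}
 m_{\Cau*\tau}(z)=m_\tau(z+\omega).
\end{equation}
Thus $\Cau*\tau$ has the density $\pi^{-1}\im m_\tau(x+\omega)$, which is
positive and real analytic on all of $\RR$.

\section{The main theorems}

The first theorem concerns short intervals and eigenvectors.

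\begin{theorem}[Local laws and delocalization]\label{thm:local}
Fix $\varepsilon\in(0,1)$ and consider either of the following situations.
\begin{enumerate}
\item We have $n\nu\to\infty$ and $np/\log n\to\infty$. Put
$\widehat H_n=H_n/s$ and $\mu=\scm$, and let $J$ be a compact interval in
$(-2,2)$.
\item We have $n(1-p)\to\kappa_1$ and $n(1-p')\to\kappa_2$, where
$0<\kappa_1+\kappa_2<\infty$. Put $\widehat H_n=H_n$ and
$\mu=\Cau*\tau_{\kappa_1,\kappa_2}$, and let $J$ be any compact interval.
\end{enumerate}
Then, with the supremum taken over intervals $I$,
\begin{equation}\label{eq:local}
 \sup_{I\subseteq J,\ |I|\ge n^{-1+\varepsilon}}
 \left|\frac{\#\{j:\lambda_j(\widehat H_n)\in I\}}{n\,\mu(I)}-1\right|\prob0 .
\end{equation}
Moreover, there is $C=C(\varepsilon)$ for which the following holds with
probability tending to one. There is a set $\BB$ of at most $(\log n)^C$
vertices such that every unit eigenvector $\phi$ of $\widehat H_n$ with
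eigenvalue in $J$ satisfies
\begin{equation}\label{eq:deloc}
 |\phi_v|^2\le n^{-1+\varepsilon}\qquad\text{for all }v\notin\BB .
\end{equation}
If $n\nu/\log n\to\infty$, one may take $\BB=\emptyset$.
\end{theorem}

Up to passing to subsequences, (i) and (ii) cover all parameters with
$np/\log n\to\infty$ and $\liminf n\nu>0$. Section~\ref{sect:sharp} shows that a
density condition of logarithmic order is needed in (i), and that $\BB$ cannot
be omitted in (ii). The second theorem has no density condition.

\begin{theorem}[All global limits]\label{thm:global}
Every sequence of parameters with $p'\ge\frac12$ has a subsequence of one of the
following three types, where $\kappa,\kappa_1,\kappa_2\in[0,\infty)$.
\begin{enumerate}
\item $n\nu\to\infty$. In this case $\mu_{H_n/s}\wprob\scm$.
\item $np\to\kappa$. In this case $\mu_{H_n}\wprob\tau_{\kappa,0}$.
\item $n(1-p)\to\kappa_1$ and $n(1-p')\to\kappa_2$. In this case
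$\mu_{H_n}\wprob\Cau*\tau_{\kappa_1,\kappa_2}$.
\end{enumerate}
Real numbers $a_n>0$ and $b_n$ with $\mu_{(H_n-b_n)/a_n}\wprob\scm$ exist if and
only if $n\nu\to\infty$.
\end{theorem}

The limit in (i) is Mohar's theorem, which we use and do not reprove. The limit
in (ii) is a routine adaptation of the result for undirected graphs
\cite{KSV,BL}. The new assertions are (iii), for $\kappa_1+\kappa_2>0$, and the
necessity of Mohar's condition.

\section{Ingredients of the proofs}

In this section $\varepsilon\in(0,1)$ is fixed and $n$ is sufficiently large.

\subsection{Resolvent identities}

Write $z=E+i\eta$ with $\eta>0$, and put $G=(H-z)^{-1}$ and $m=n^{-1}\Tr G$. For
$S\subseteq[n]$, let $B=B^S$ be the resolvent of the submatrix $H_{S^cS^c}$. We
use $\|\cdot\|$ for the Euclidean and operator norms, and set
$\|x\|_*=\sqrt\eta\,\|x\|$. The Ward identity, which is also valid for $B$, and
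Schur's formula read
\begin{gather}
 \|Gx\|_*^2=\|G^*x\|_*^2=\im(x^*Gx),\label{eq:ward}\\
 -(G_{SS})^{-1}=z-H_{SS}+(H_{S^cS})^*BH_{S^cS}.\label{eq:schur}
\end{gather}
The matrix $G_{S^cS^c}-B$ has rank at most $|S|$ and norm at most $2/\eta$.
Therefore
\begin{equation}\label{eq:minor}
 \sum_{w\notin S}|G_{ww}-B_{ww}|\le\frac{2|S|}\eta,\qquad
 |\Tr G-\Tr B|\le\frac{3|S|}\eta .
\end{equation}
We work in rectangles of spectral parameters on which $\eta\ge1/n$. A
\emph{grid} is a rectangular net of mesh between $n^{-4}/2$ and $n^{-4}$ whose
top row lies on the upper side of the rectangle. Our grids have $O(n^9)$ points.
Within one cell, $G$ varies by $O(n^{-2})$ in norm.

\subsection{The recursion on the tree}

Let $\mathbb D=\{g\in\CC:|g|\le2,\ \im g\ge0\}$ and $\im\zeta\ge\sqrt3/2$. For a
probability measure $\LL$ on $\mathbb D$, let
$\Phi_{\kappa_1,\kappa_2,\zeta}\LL$ be the law of
\begin{equation}\label{eq:Phi}
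 -\frac1{\zeta+Y},\qquad Y=\sum_{j\le N_1}g_j+3\sum_{j\le N_2}g_j' .
\end{equation}
Here $N_1,N_2$ are Poisson with means $\kappa_1,\kappa_2$, the $g_j,g'_j$ have
law $\LL$, and all these variables are independent. The new law is again carried
by $\mathbb D$, and it is weakly continuous in $(\kappa_1,\kappa_2,\zeta,\LL)$.
The next lemma is standard, compare \cite{BL}. We include the short proof.

\begin{lemma}\label{lem:tree}
The weighted adjacency operator $A$ of $\mathbb T(\kappa_1,\kappa_2)$ is almost
surely essentially self-adjoint on the finitely supported vectors. If
$\Phi_{\kappa_1,\kappa_2,\zeta}\LL=\LL$, then
$\int g\,d\LL=m_{\tau_{\kappa_1,\kappa_2}}(\zeta)$.
\end{lemma}

\begin{proof}
The expected number of vertices at depth $j$ with at least $j$ children is at
most $(\kappa_1+\kappa_2)^{2j}/j!$. So almost surely there are none for large
$j$. It follows that each finitely supported $\phi$ satisfies
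$\|A^j\phi\|\le C^jj!$ for some $C$ and all $j\ge1$. A symmetric operator with a
dense set of such vectors is essentially self-adjoint, by Nelson's theorem
\cite[Theorem~X.39]{RS}.

Attach independent samples $g_w$ of $\LL$ to the vertices at depth $j+1$. Let
$A_j$ be the restriction of $A$ to depth at most $j$, with the diagonal entry
$-\sum_wA_{vw}^2g_w$ added at each vertex $v$ of depth $j$, where $w$ runs over
the children of $v$. By Schur's formula, the root entry of $(A_j-\zeta)^{-1}$
has law $\Phi^{j+1}\LL=\LL$. Since $\im A_j\le0$, this inverse has norm at most
$1/\im\zeta$. Given $\delta>0$, essential self-adjointness provides a finitely
supported $\phi$ with $\|(A-\zeta)\phi-e_o\|\le\delta$. For large $j$ we have
$A_j\phi=A\phi$. The root entries of $(A_j-\zeta)^{-1}$ and $(A-\zeta)^{-1}$ are
then both within $\delta/\im\zeta$ of $\phi_o$. Thus the former converges almost
surely to the latter, and we take expectations.
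\end{proof}

\subsection{Large variance}

In this subsection we assume $s^2/\log n\to\infty$. We put $K=n\eta/s$ and
suppose $K\ge n^\varepsilon$. Note that $\nu/\eta=s/K$.

We apply two classical inequalities to real and imaginary parts. By Bennett's
inequality \cite{Bennett}, a sum of independent centered variables bounded by
$\beta$, with variance at most $V$, exceeds $j\beta$ with probability at most
$(eV/(j\beta^2))^j$. By Freedman's inequality \cite{Freedman}, a martingale
starting at zero, with increments bounded by $\beta$ and total conditional
variance at most $V$, is $O(\sqrt{V\log n}+\beta\log n)$ with probability
$1-O(n^{-20})$.

\begin{lemma}\label{lem:quadratic}
Fix $C,\gamma>0$. Let $\xi,\xi'$ be vectors of the same length, at most $n$,
whose coordinates are all independent and centered, with variance $\nu$ and
modulus at most $2$. Let $A$ be a deterministic matrix whose entries have
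modulus at most $C/s$ and whose rows and columns have squared norm at most
$C/(s\eta)$. Then, with probability $1-O(n^{-20})$,
\[
 |\xi^*A\xi-\nu\Tr A|+|\xi^*A\xi'|\le\gamma s .
\]
\end{lemma}

\begin{proof}
The sum $b_v=\sum_wA_{vw}\xi'_w$ has variance at most $C/K$, and its terms are
bounded by $\beta=2C/s+n^{-\varepsilon/4}$. Since
$C/(K\beta^2)\le Cn^{-\varepsilon/2}$, Bennett's inequality gives a constant
$C'$ such that $\max_v|b_v|\le C'\beta$ with probability $1-O(n^{-20})$. Apply
Freedman's inequality to $\sum_v\overline{\xi_v}b_v\one_{|b_v|\le C'\beta}$. It
yields $\xi^*A\xi'=O(\beta s\sqrt{\log n})=o(s)$. The same argument applies to
$\sum_v\overline{\xi_v}\sum_{w<v}A_{vw}\xi_w$ and to
$\sum_v\xi_v\sum_{w<v}A_{wv}\overline{\xi_w}$, because the inner sums are
predictable. Finally, $\sum_v(|\xi_v|^2-\nu)A_{vv}$ has variance $O(1)$ and
terms of size $O(1/s)$. It is therefore $O(\sqrt{\log n})=o(s)$ with the stated
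probability.
\end{proof}

The mean of $H$ may have full rank. However, its block between an interval of
vertices and the complement of that interval has rank at most one. We use
nothing else about it.

\begin{lemma}\label{lem:large}
Suppose $s^2/\log n\to\infty$, and let $J\subset(-2,2)$ be a compact interval.
There is $C_0=C_0(J)$ such that for every fixed $\gamma>0$, with probability
tending to one,
\[
 |s\,m(z)-\msc(z/s)|\le2\gamma,\qquad \max_{u,v}|G_{uv}(z)|\le2C_0/s
\]
for all $z$ with $E\in sJ$ and $sn^{-1+\varepsilon}\le\eta\le s$.
\end{lemma}

\begin{proof}
Choose $c_0\in(0,1)$ with $\im\msc\ge2c_0$ on $J+i(0,1]$. Put $C_0=2/c_0$, and
assume without loss that $\gamma\le c_0/2$. Let $\mathcal A_b(z)$ be the event
that $|sm-\msc(z/s)|\le b\gamma$ and $\max|G_{uv}|\le bC_0/s$. We shall prove
\begin{equation}\label{eq:improve}
 \PP(\mathcal A_2(z)\setminus\mathcal A_1(z))=O(n^{-18}).
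\end{equation}
This suffices. Indeed, by Mohar's global law and the bound $\|G\|\le1/\eta$, the
event $\mathcal A_1$ holds on the whole side $\eta=s$ with probability tending
to one. Also, $\mathcal A_1$ at a grid point implies $\mathcal A_2$ on the
adjacent cells. A union bound lets us descend through the grid.

\smallskip\noindent\emph{Step 1: Split the resolvent of a submatrix.}
Let $S$ have bounded size, and condition on $H_{S^cS^c}$. We may suppose that
some outcome with this submatrix belongs to $\mathcal A_2(z)$. Choose one such
outcome by a rule that depends only on the submatrix. Let $B_1$ be the
$S^c\times S^c$ block of its resolvent, and put $B_2=B-B_1$. By \eqref{eq:ward},
$B_1$ satisfies the hypotheses of Lemma~\ref{lem:quadratic}. Moreover
$\rank B_2\le|S|$ and $\|B_2\|\le2/\eta$. Write $H_{S^cS}=F+\Xi$, where $F$ is
the mean. The entries of $\Xi$ are independent, and are unaffected by the
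conditioning.

\smallskip\noindent\emph{Step 2: Bound the entries.}
Let $Q$ project onto the orthogonal complement of the ranges of $B_2$ and $BF$.
Put $A=\eta B^*QB=\eta B_1^*QB_1$. Then $0\le A\le1/\eta$ and
$A_{vv}\le2C_0/s$. Since $(A^2)_{vv}\le A_{vv}/\eta$,
Lemma~\ref{lem:quadratic} applies to $A$. As $Q$ has corank at most $2|S|$, we
have $\nu\Tr A=s^2\im m+O(s/K)$ by \eqref{eq:minor}. On $\mathcal A_2(z)$ we
have $s\im m\ge c_0$. So on this event, apart from a set of probability
$O(n^{-20})$, formula \eqref{eq:schur} gives
\[
 \im\bigl(-(G_{SS})^{-1}\bigr)\ge\eta(F+\Xi)^*B^*QB(F+\Xi)=\Xi^*A\Xi\ge c_0s/2 .
\]
Consequently
\begin{equation}\label{eq:blocknorm}
 \|G_{SS}\|\le C_0/s .
\end{equation}
Taking all sets $S$ of size two proves the entry bound in $\mathcal A_1(z)$.

\smallskip\noindent\emph{Step 3: Obtain an equation for the trace.}
Let $S$ be an interval of a fixed length $\ell$. Then $\rank F\le1$, so the
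terms of \eqref{eq:schur} that involve $F$ have total rank at most $2$. Write
$B_2=\sum_{j\le\ell}\sigma_ja_jb_j^*$, with unit vectors $a_j,b_j$ and
$0\le\sigma_j\le2/\eta$. Call a column $\xi$ of $\Xi$ bad if some
$|\xi^*a_j|^2$ or $|\xi^*b_j|^2$ exceeds $\nu\sqrt K$. The columns are bad
independently, each with probability at most $2\ell/\sqrt K$. With probability
$1-O(n^{-20})$ there are at most $r=\lceil40/\varepsilon\rceil$ bad columns. An
entry of $\Xi^*B_2\Xi$ that involves no bad column is $O(s/\sqrt K)$. Applying
Lemma~\ref{lem:quadratic} to $\Xi^*B_1\Xi$, we find
\[
 -(G_{SS})^{-1}=(z+s^2m)+R+R',\qquad \rank R\le2r+2,\quad\|R'\|\le s/\ell .
\]
Multiply by $G_{SS}$. On $\mathcal A_2(z)$ we have $|z+s^2m|\le5s$, so the
resulting identity and \eqref{eq:blocknorm} give $\|RG_{SS}\|\le1+6C_0$. Taking
the trace, we obtain
\[
 \bigl|1+(z+s^2m)\,\ell^{-1}\Tr G_{SS}\bigr|\le Cr/\ell ,
\]
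where $C$ depends only on $C_0$. Average over $\lfloor n/\ell\rfloor$ disjoint
intervals. This gives $|1+zm+s^2m^2|\le Cr/\ell+o(1)$. Since $r$ does not depend
on $\ell$, a large $\ell$ and \eqref{eq:stability} prove \eqref{eq:improve}.
\end{proof}

\subsection{Small variance: defects and waves}\label{sect:defects}

Let $T$ be the matrix of the transitive tournament, with $\omega$ above the
diagonal and $\overline\omega$ below it. Write $H=T+X$. The pairs $uv$ with
$X_{uv}\ne0$ are the edges of the \emph{defect graph}. For the rest of this
section, edges, neighbors and degrees refer to this graph. We have
$|X_{uv}|^2=1$ with probability $q_1=1-p$, and $|X_{uv}|^2=3$ with probability
$q_2=p(1-p')$. Put $q=q_1+q_2$, $d=nq$ and $d_j=nq_j$. We assume from here to
the end of the section that, for a fixed $d_*>0$,
\begin{equation}\label{eq:small}
 d_*\le d\le(\log n)^2 .
\end{equation}
We use the parameters
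\[
 \Lambda=\lceil\log n\rceil^5,\quad L=\lfloor n^{\varepsilon/20}\rfloor,\quad
 r_0=\lceil201/\varepsilon\rceil,\quad r=5r_0,\quad
 k=r(\lceil21/\varepsilon\rceil+1)+1,
\]
and the rectangle
$\mathcal R=\{z:|E|\le\Lambda,\ n^{-1+\varepsilon}\le\eta\le1\}$. On
$\mathcal R$ we have $n\eta\ge L^{20}$. The exponent in $\Lambda^{O(1)}$ depends
only on $\varepsilon$. Positive constants $c$ may depend on $d_*$.

For $\psi=Ge_u$ and $0\le v\le n$, define the \emph{wave}
$y_v=\overline\omega\sum_{x\le v}\psi_x+\omega\sum_{x>v}\psi_x$. Since
$(T\psi)_v=y_{v-1}-\omega\psi_v=y_v-\overline\omega\psi_v$, the equation
$(H-z)\psi=e_u$ gives
\begin{equation}\label{eq:wave}
\begin{aligned}
 y_{v-1}&=(z+\omega)\psi_v-(X\psi)_v+\one_{v=u},\\
 y_v&=(z+\overline\omega)\psi_v-(X\psi)_v+\one_{v=u}.
\end{aligned}
\end{equation}
In particular, $y_{v-1}-y_v=i\sqrt3\,\psi_v$.

We shall descend through $\mathcal R$ with the event $\Omega_b(z)$ defined by
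\[
 \im m\le b,\qquad \#\{v:|G_{vv}|>b\}\le nL^{-2/3},\qquad
 \#\{v:\im G_{vv}<\Lambda^{-3}/b\}\le nL^{-1/2}.
\]
For $|S|\le L$, we call $B=B^S$ \emph{regular} if
\[
 \im\Tr B\le8n,\quad \#\{w:|B_{ww}|>8\}\le2nL^{-2/3},\quad
 \#\{w:\im B_{ww}<\Lambda^{-3}/8\}\le2nL^{-1/2}.
\]
This property depends only on $H_{S^cS^c}$. By \eqref{eq:minor}, on
$\Omega_4(z)$ it holds for every such $S$.

For $v\in S$, let $\xi_v$ be the column $(X_{wv})_{w\notin S}$, and put
\[
 Y_v=\sum_{w\notin S}|X_{wv}|^2B_{ww}.
\]
A vertex $w\notin S$ is \emph{typical} if $|B_{ww}|\le8$ and
$\im B_{ww}\ge\Lambda^{-3}/8$. A vertex $v\in S$ is \emph{open} if it has
between $1$ and $\Lambda$ neighbors outside $S$, and all of these are typical.
We always have $\im Y_v\ge0$, and
\begin{equation}\label{eq:open}
 |Y_v|\le24\Lambda,\qquad\im Y_v\ge\Lambda^{-3}/8\qquad\text{if $v$ is open.}
\end{equation}

\subsection{Decoupling the defects}

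The next lemma says that almost every vertex of $S$ feels its outside neighbors
only through the number $Y_v$. We write $\psi'$ for the restriction of a vector
$\psi$ to $S^c$.

\begin{lemma}\label{lem:decouple}
Let $z\in\mathcal R$, $u\in[n]$ and $U\subseteq S\subseteq[n]$, with $|S|\le L$.
Condition on all pairs except those between $U$ and $S^c$, and suppose that $B$
is regular. With probability at least $1-n^{-20}$, all but at most $r$ vertices
$v\in U$ are \emph{decoupled}, in the following sense. Whenever $(H-z)\psi$ is
supported on $S\cup\{u\}$ and $h=\max_{x\in U}|\psi_x|$, we have
\begin{equation}\label{eq:dec1}
 |\xi_v^*\psi'+Y_v\psi_v|\le2L^{-2}(\|\psi\|_*+h),
\end{equation}
and, if $v$ is open,
\begin{equation}\label{eq:dec2}
 |\psi_v|+|\xi_v^*\psi'|\le\Lambda^5(\|\psi\|_*+L^{-2}h).
\end{equation}
\end{lemma}

\begin{proof}
The columns $\xi_v$, $v\in U$, are independent. For a fixed vector $x$,
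\begin{equation}\label{eq:second}
 \EE|\xi_v^*x|^2\le3(q+nq^2)\|x\|^2\le\Lambda\|x\|^2/n .
\end{equation}
Hence $\EE\|A\xi_v\|^2\le\Lambda n^{-1}\Tr A^*A$ for a fixed matrix $A$.
Regularity gives $\Tr B^*B\le8n/\eta$.

\smallskip\noindent\emph{Step 1: Remove the heavy columns.}
Call $v\in U$ \emph{heavy} if $\|B\xi_v\|_*>L^2$, and \emph{light} otherwise. A
vertex is heavy with probability at most $8\Lambda L^{-4}\le L^{-3}$. The
probability of $r_0$ or more heavy vertices is thus at most $L^{-2r_0}$.
Condition on the set of heavy vertices and on their columns. The light columns
remain independent, and the expectation of a nonnegative function of one of them
at most doubles.

Let $\Pi$ be the orthogonal projection onto the span of the following vectors:
the columns of $BT_{S^cS}$, the vectors $B\xi_v$ with $v$ heavy or in
$S\setminus U$, and $Be_u$ if $u\notin S$. It is now deterministic and has rank
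at most $3L$. Put $Q=1-\Pi$ and $\theta=L^{-3}$.

\smallskip\noindent\emph{Step 2: Conditions on one column.}
For a light vertex $v$, consider the inequalities
\begin{equation}\label{eq:unary}
 \|\Pi\xi_v\|\le\theta\sqrt\eta,\qquad\|\Pi B\xi_v\|_*\le\theta,\qquad
 |\xi_v^*B\xi_v-Y_v|\le\theta .
\end{equation}
Each of the first two fails with probability at most
$6\Lambda L/(\theta^2n\eta)$. The left side of the third has expectation at most
\[
 6q^2\sum_{w,w'}|B_{ww'}|\le6q^2n\sqrt{8n/\eta}\le\Lambda L^{-10}.
\]
So \eqref{eq:unary} fails with probability at most $L^{-3}$. It fails for $r_0$
or more vertices with probability at most $L^{-2r_0}$.

\smallskip\noindent\emph{Step 3: Conditions on two columns.}
For distinct light vertices $v,v'$, say that $v'$ \emph{disturbs} $v$ if
\[
 |\xi_v^*QB\xi_{v'}|>\theta\quad\text{or}\quad\eta\,|\xi_v^*B^*QB\xi_{v'}|>\theta .
\]
Both $QB\xi_{v'}$ and $\eta B^*QB\xi_{v'}$ have squared norm at most $L^4/\eta$.
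Given $\xi_{v'}$, the probability of a disturbance is therefore at most
$4\Lambda L^{10}/(n\eta)\le L^{-4}$, by \eqref{eq:second}.

Suppose that $3r_0$ vertices are disturbed, and join each to one vertex that
disturbs it. The resulting graph has at most one cycle in each component, so it
is $3$-colorable. Hence there is a set $Z$ of $r_0$ light vertices, each
disturbed from outside $Z$. For a fixed $Z$, condition on the columns outside
$Z$. These $r_0$ events become independent, and each has probability at most
$L^{-3}$. Summing over $Z$ gives the bound $L^{-2r_0}$.

\smallskip\noindent\emph{Step 4: The remaining vertices are decoupled.}
Since $3L^{-2r_0}\le n^{-20}$, it is enough to treat a light, undisturbed vertex
$v$ that satisfies \eqref{eq:unary}. Solving the equations indexed by $S^c$ for
$\psi'$ and applying $Q$, we get
\begin{equation}\label{eq:Qpsi}
 Q\psi'=-\sum_{v'\text{ light}}\psi_{v'}\,QB\xi_{v'} .
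\end{equation}
By \eqref{eq:unary}, $|\xi_v^*\Pi\psi'|\le\theta\|\psi\|_*$ and
$|\xi_v^*QB\xi_v-Y_v|\le\theta+\theta^2$. Multiplying \eqref{eq:Qpsi} by
$\xi_v^*$ thus proves \eqref{eq:dec1}.

Next, multiply \eqref{eq:Qpsi} by $\eta(QB\xi_v)^*$. With $t=\|QB\xi_v\|_*$,
this gives $t^2|\psi_v|\le t\|\psi\|_*+L^{-2}h$. If $v$ is open, then
$t^2\ge\im Y_v-\theta-\theta^2\ge\Lambda^{-3}/9$ by \eqref{eq:ward} and
\eqref{eq:open}. So $|\psi_v|\le9\Lambda^3(\|\psi\|_*+L^{-2}h)$. Together with
\eqref{eq:dec1} and $|Y_v|\le24\Lambda$, this proves \eqref{eq:dec2}.
\end{proof}

\subsection{Routes and exceptional vertices}

A diagonal entry of $G$ can be as large as $1/\eta$. To control the trace, it is
therefore not enough to understand a proportion $1-o(1)$ of the vertices. We now
bound the entries at all but $\Lambda^{O(1)}$ of them.

A \emph{state} $(v,\sigma)$ consists of a vertex and a direction $\sigma=\pm1$.
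There are two kinds of \emph{moves} from this state.
\begin{itemize}[leftmargin=*]
\item The \emph{pass} visits $v$ and leads to $(v+\sigma,\sigma)$. It is
\emph{free} if $v$ has degree zero. Otherwise it \emph{marks} $v$.
\item A \emph{jump} along an edge $vw$ visits $v$ and then $w$, and leads to
$(w+\sigma',\sigma')$. If both endpoints have degree one, it is \emph{free} and
we require $\sigma'=\sigma$. Otherwise $\sigma'$ is arbitrary, and the jump
\emph{marks} the first of $v,w$ that has degree at least two.
\end{itemize}
A \emph{route} is a finite sequence of successive moves, at most $k$ of which
are marking. It is \emph{clean} if the visited vertices are distinct, differ
from $1$ and $n$, and span no edges other than those of its jumps, and if it has
no $\Lambda$ consecutive free moves. A clean route, even when extended by one
move, visits at most $N=2(k+1)\Lambda$ vertices. Every marked vertex of a clean
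route has a neighbor off the route.

The \emph{exceptional set} $\BB$ consists of $1$, $n$, and all $v$ such that
some route starting from $(v+1,1)$ or $(v-1,-1)$ is not clean. It does not
depend on $z$.

A \emph{pattern} $\Gamma$ is a formal description of a route that visits at most
$N$ vertices, all distinct. It lists the initial state and, for each move, its
kind, whether it is free, the vertices visited and the new direction. Let
$S(\Gamma)$ be the set of its vertices. Let $\mathcal E_\Gamma$ be the event
that the edges of its jumps are present and that no vertex of a free move has a
neighbor outside $S(\Gamma)$.

\begin{lemma}\label{lem:routes}
We have $\sum_\Gamma\PP(\mathcal E_\Gamma)\le n\Lambda^k$ and
$\EE|\BB|\le\Lambda^{O(1)}$.
\end{lemma}

\begin{proof}
Give weight $e^{-d}$ to a free pass, $qe^{-2d}$ to a free jump, $1$ to a marking
pass, and $q$ to a marking jump. Since $qN^2\to0$, the probability of
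$\mathcal E_\Gamma$ is at most twice the product of the weights of its moves.
From a given state, the possible marking moves have total weight at most $1+2d$.
The possible free moves have total weight at most
\[
 e^{-d}+de^{-2d}\le(1+d)e^{-d}\le1-c .
\]
Sum over the initial state, the number $j$ of marking moves, and the lengths of
the $j+1$ runs of free moves. The result is at most
$4n\sum_{j\le k}c^{-j-1}(1+2d)^j\le n\Lambda^k$.

For the second assertion, we count routes that are not clean but become clean
when their last move is removed. Let $v$ be the first vertex of that move. One
of the following occurs.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The vertex $v$ was visited earlier, or is $1$ or $n$. After its last jump,
the clean part moves monotonically. So the target of that jump differs by at
most $N+1$ from $1$, from $n$, or from a vertex visited before it. The target
then has $O(N^2)$ possible values in place of $n$. If the clean part has no
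jump, the initial vertex has only $O(N)$ possible values.
\item Case (a) fails, but the last move is a jump to an earlier vertex, to $1$,
or to $n$. This requires one more edge, chosen from at most $N+2$ pairs.
\item The visited vertices are distinct, but span an additional edge. There are
at most $N^2$ choices for it.
\item The visited vertices are distinct, but the last $\Lambda$ moves are free.
\end{enumerate}
In the sum above, each of (a)--(c) introduces a factor $\Lambda^{O(1)}/n$, and
(d) introduces a factor $(1-c)^\Lambda\le1/n$. The expected number of these
routes is thus at most $\Lambda^{O(1)}$.
\end{proof}

Fix a partition of $[n]$ into intervals, called \emph{blocks}, of lengths
between $L/2$ and $L$. A block is \emph{plain} if it contains no edge and no
vertex of $\BB$. The expected number of edges inside blocks is at most $Ld$. By
Lemma~\ref{lem:routes} and the inequalities of Markov and Chernoff, the
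following event $\mathcal G$ has probability tending to one:
\begin{quote}
all degrees are at most $\Lambda$, we have $|\BB|\le\Lambda^{O(1)}$, and at most
$L^3$ vertices lie in blocks that are not plain.
\end{quote}

\begin{lemma}\label{lem:entries}
Let $z\in\mathcal R$. On $\mathcal G\cap\Omega_4(z)$, apart from an event of
probability $O(n^{-17})$, we have $|G_{uv}|\le\Lambda^{O(1)}$ for all
$u,v\notin\BB$.
\end{lemma}

\begin{proof}
Since $\|G\|\le1/\eta$, we may assume $\eta\le\Lambda^{-2}$. Let $\psi=Ge_u$. We
shall prove
\begin{equation}\label{eq:claim}
 |\psi_v|\le\Lambda^{2k+10}(1+\|\psi\|_*)\qquad\text{for all }v\notin\BB .
\end{equation}
As $\|\psi\|_*^2=\im G_{uu}$, the case $v=u$ bounds $|G_{uu}|$ for $u\notin\BB$.
The other cases then bound $|G_{vu}|$.

\smallskip\noindent\emph{Step 1: Discard an unlikely event.}
For a pattern $\Gamma$, let $S=S(\Gamma)$, and let $S_1$ be the set of at most
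$2k$ vertices visited by its marking moves. Neither $\mathcal E_\Gamma$ nor
$B^S$ depends on the pairs between $S_1$ and $S^c$. Condition on all other
pairs, and suppose that $B^S$ is regular. The vertices of $S_1$ have an atypical
neighbor outside $S$ independently, each with probability at most $4dL^{-1/2}$.
So with probability $1-O(n^{-20})$, at most $r$ of them have one, and the
conclusion of Lemma~\ref{lem:decouple} holds for every $U\subseteq S_1$. Sum
over $u$ and $\Gamma$, using Lemma~\ref{lem:routes}. On $\Omega_4(z)$, apart
from an event of probability $O(n^{-17})$, both properties then hold for every
$u$ and every clean route. The rest of the proof is deterministic.

\smallskip\noindent\emph{Step 2: A large wave can be followed.}
Define the \emph{amplitude} of the state $(v,1)$ to be $|y_{v-1}|$, and that of
$(v,-1)$ to be $|y_v|$. By \eqref{eq:wave}, for every vertex $w$ one of the
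states $(w+1,1)$, $(w-1,-1)$ has amplitude at least $\frac{\sqrt3}2|\psi_w|$.

Let $(v,\sigma)$ have amplitude $a\ge\Lambda^2$. We claim that there is either a
free move to a state of amplitude at least $(1-2/\Lambda)a$, or a marking move
to a state of amplitude at least $a/(6\Lambda)$. In the second case the marked
vertex $x$ satisfies
\begin{equation}\label{eq:mark}
 |\psi_x|+|(X\psi)_x|\ge\frac a{6\Lambda}\quad\text{for a pass},\qquad
 |\psi_x|\ge\frac a{6\Lambda}\quad\text{for a jump}.
\end{equation}

Let $a'$ be the amplitude of $(v+\sigma,\sigma)$, and let $C$ be the component
of $v$ in the defect graph. If $|C|\ge2$ and $a'\ge a/\Lambda$, take the pass.
Then \eqref{eq:mark} holds, since \eqref{eq:wave} gives
$a\le(\Lambda+2)|\psi_v|+|(X\psi)_v|+1$.

Suppose next that $|C|=1$, or that $|C|=2$ and $a'<a/\Lambda$. By
\eqref{eq:wave},
\[
 (y_x-\one_{x=u})_{x\in C}=(z+\overline\omega-X_{CC})(z+\omega-X_{CC})^{-1}
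 (y_{x-1}-\one_{x=u})_{x\in C}.
\]
As $X_{CC}$ is Hermitian, the singular values of this matrix lie in
$[1-3\eta,1]$. For either sign of $\sigma$, the amplitudes of the states
$(x+\sigma,\sigma)$, $x\in C$, thus form a vector of norm at least
$(1-3\eta)a-2\ge(1-5\Lambda^{-2})a$. Hence the free pass (if $|C|=1$) or the
free jump (if $|C|=2$) has the required property.

In the remaining case $|C|\ge3$ and $a'<a/\Lambda$. Then
$|\psi_v|\ge(a-a')/\sqrt3\ge a/2$, and \eqref{eq:wave} gives
\[
 |(X\psi)_v|\ge(\sqrt3/2-\eta)|\psi_v|-a'-1\ge a/3 .
\]
So $v$ has a neighbor $w$ with $|\psi_w|\ge a/(3\sqrt3\Lambda)$. The jump along
$vw$ is marking because $|C|\ge3$, and one of its two directions leads to
amplitude at least $a/(6\Lambda)$. This proves the claim.

\smallskip\noindent\emph{Step 3: A large wave cannot survive $k$ marks.}
Suppose that \eqref{eq:claim} fails at some $v\notin\BB$. Start from whichever
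of $(v+1,1)$, $(v-1,-1)$ has the larger amplitude, and apply Step~2 repeatedly.
The route stays clean because $v\notin\BB$. Each run of free moves is therefore
shorter than $\Lambda$. Such a run and the following marking move together
divide the amplitude by at most $\Lambda^2$. We may thus continue until $k$
vertices are marked.

Let $S$ be the vertex set of this route, and put
$\alpha_x=|\psi_x|+|\xi_x^*\psi'|$. A vertex $x$ marked by a pass has no
neighbor in $S$, so $(X\psi)_x=\xi_x^*\psi'$. By \eqref{eq:mark} and
$\|\psi\|\le1/\eta$, every marked vertex satisfies
\begin{equation}\label{eq:alpha}
 \Lambda^8(1+\|\psi\|_*)\le\alpha_x\le n .
\end{equation}
By Step~1, at least $k-r$ marked vertices are open. The range $[1,n]$ is covered
by $\lceil21/\varepsilon\rceil$ intervals $[L^j,L^{j+1}]$. By the choice of $k$,
there is a set $U$ of more than $r$ open marked vertices whose values $\alpha_x$
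lie in one of these intervals. Again by Step~1, some $x\in U$ is decoupled. In
\eqref{eq:dec2} we have $h\le L\alpha_x$, so
$\alpha_x\le\Lambda^5(\|\psi\|_*+\alpha_x/L)$. This contradicts
\eqref{eq:alpha}.
\end{proof}

\subsection{The approximate recursion}

Let $\mathcal F_n$ be the set of functions $f(g)=(g/2)^j(\overline g/2)^l$ on
$\mathbb D$, where $j,l$ are nonnegative integers with $j+l\le\log n$.

\begin{lemma}\label{lem:small}
Assume \eqref{eq:small}. With probability tending to one,
$|\BB|\le\Lambda^{O(1)}$ and the following holds for all $z\in\mathcal R$. We
have $|G_{vv}|\le\Lambda^{O(1)}$ for $v\notin\BB$, and there is a probability
measure $\LL$ on $\mathbb D$ such that
\begin{equation}\label{eq:approx}
 \Bigl|m(z)-\int g\,d\LL\Bigr|\le L^{-1/4},\qquad
 \max_{f\in\mathcal F_n}\Bigl|\int f\,d\LL-\int f\,d\Phi_{d_1,d_2,z+\omega}\LL\Bigr|
 \le L^{-1/4}.
\end{equation}
\end{lemma}

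\begin{proof}
In Steps 1--3 we fix $z$ and draw conclusions on $\mathcal G\cap\Omega_4(z)$,
discarding events of total probability $O(n^{-17})$. For each vertex $v$, define
$Y_v$ with $S$ equal to the block of $v$, and put
\[
 g_v=-\frac1{z+\omega+Y_v},\qquad \LL=\frac1n\sum_v\delta_{g_v}.
\]
Then $\im g_v\ge0$ and $|g_v|\le2/\sqrt3$.

\smallskip\noindent\emph{Step 1: Properties of a block.}
Let $S$ be a block. Condition on $H_{S^cS^c}$ and suppose that $B$ is regular.
With probability $1-O(n^{-20})$, the following statements hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item All but at most $r$ vertices of $S$ are decoupled, where $U=S$ and
$u\in S$.
\item Any $\Lambda$ consecutive vertices of $S$ include an open one.
\item At most $\Lambda L^{1/3}$ vertices of $S$ have a neighbor $w\notin S$ with
$|B_{ww}|>8$.
\item For each $f\in\mathcal F_n$, the average of $f(g_v)$ over $S$ is within
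$L^{-1/3}$ of its conditional mean.
\end{enumerate}
Statement (a) is Lemma~\ref{lem:decouple}, whose conclusion is the same for all
$u\in S$. The others use the independence of the columns $\xi_v$. A vertex is
open with probability at least $c$, which gives (b). It has the property in (c)
with probability at most $2dL^{-2/3}$, so Chernoff's bound applies. Hoeffding's
inequality gives (d). We now assume (a)--(d) for all blocks, as well as the
conclusion of Lemma~\ref{lem:entries}.

\smallskip\noindent\emph{Step 2: Almost no wave returns to its source.}
Let $S$ be a plain block, $u\in S$ and $\psi=Ge_u$. By Lemma~\ref{lem:entries},
$\|\psi\|_*+h\le\Lambda^{O(1)}$. For a decoupled $v\in S$, equations
\eqref{eq:wave} and \eqref{eq:dec1} give
\begin{equation}\label{eq:transfer}
\begin{aligned}
 y_{v-1}&=(z+\omega+Y_v)\psi_v+\one_{v=u}+\Delta_v,\\
 y_v&=(z+\overline\omega+Y_v)\psi_v+\one_{v=u}+\Delta_v,
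\end{aligned}
\qquad|\Delta_v|\le\Lambda^{O(1)}L^{-2}.
\end{equation}
If $v\ne u$, it follows that $|y_v|\le\varrho_v|y_{v-1}|+2|\Delta_v|$, where
\[
 \varrho_v^2=\left|\frac{z+\overline\omega+Y_v}{z+\omega+Y_v}\right|^2
 =1-\frac{2\sqrt3\,\im(z+Y_v)}{|z+\omega+Y_v|^2}\le1 .
\]
For an open vertex, \eqref{eq:open} gives $\varrho_v\le1-c\Lambda^{-5}$.

Suppose that $u$ and the $\Lambda^7$ vertices preceding it lie in $S$ and are
decoupled. By (b), at least $\Lambda^6$ of these predecessors are open. Since
always $|y_v|\le\sqrt n/\eta\le n^2$, iteration gives
\[
 |y_{u-1}|\le n^2e^{-c\Lambda}+\Lambda^{O(1)}L^{-2}.
\]
The first line of \eqref{eq:transfer} at $v=u$ reads
$G_{uu}=g_u(1+\Delta_u-y_{u-1})$. Hence $|G_{uu}-g_u|\le1/L$.

By (a), this covers all but $(r+1)(\Lambda^7+1)$ vertices of a plain block. At
the others, $|G_{uu}|\le\Lambda^{O(1)}$. At the at most $L^3$ vertices outside
plain blocks we use $|G_{uu}|\le1/\eta\le nL^{-20}$. Altogether,
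\begin{equation}\label{eq:l1}
 \frac1n\sum_u|G_{uu}-g_u|\le\frac{\Lambda^{O(1)}}L .
\end{equation}

\smallskip\noindent\emph{Step 3: The empirical law is nearly a fixed point.}
The conditional mean in (d) is the expectation of
\[
 f\Bigl(-\bigl(z+\omega+\textstyle\sum_{w\notin S}t_wB_{ww}\bigr)^{-1}\Bigr)
\]
over new independent variables $t_w$, which equal $1$, $3$, $0$ with
probabilities $q_1$, $q_2$, $1-q$. As a function of the sum, this expression is
bounded by $1$ and is $O(\log n)$-Lipschitz on the closed upper half-plane. Keep
$H$ fixed and make three changes. First replace $B_{ww}$ by $g_w$. By
\eqref{eq:minor} and \eqref{eq:l1}, the expectation changes by at most
$\Lambda^{O(1)}/L$. Next add the terms with $w\in S$, at a cost $O(Lq)$. Finally
replace each $t_w$ by $N_w+3N'_w$, with independent Poisson variables of means
$q_1$ and $q_2$, at a cost $O(nq^2)$. The expectation is now exactly
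$\int f\,d\Phi_{d_1,d_2,z+\omega}\LL$. Averaging (d) over the blocks and using
\eqref{eq:l1}, we obtain \eqref{eq:approx} with $2L^{-1/3}$ in place of
$L^{-1/4}$.

\smallskip\noindent\emph{Step 4: Descend through the rectangle.}
The conclusions above imply $\Omega_2(z)$. Its first two conditions follow from
\eqref{eq:l1} and $|g_u|\le2/\sqrt3$. By (c), all but $2\Lambda nL^{-2/3}$
vertices have $|Y_u|\le24\Lambda$, and hence $\im g_u\ge c\Lambda^{-2}$. By
\eqref{eq:l1}, all but $\Lambda^{O(1)}n/L$ have $|G_{uu}-g_u|\le\Lambda^{-3}$.
This gives the third condition.

On $\mathcal G$, the event $\Omega_2(z)$ also holds whenever $\eta=1$. Only the
third condition needs proof. Given $v$, let $\phi=e_v-e_{v'}$, where
$|v'-v|=1$. Then $\|T\phi\|=\sqrt2$ and $\|X\phi\|\le2\sqrt{3\Lambda}$, so
$\|(H-z)\phi\|\le2\Lambda$. From $1=e_v^*G(H-z)\phi$ and \eqref{eq:ward} we get
$\im G_{vv}\ge(2\Lambda)^{-2}$.

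Finally, $\Omega_2$ at a grid point implies $\Omega_4$ at the next point below
it. A union bound shows that, with probability tending to one, the conclusions
of Lemma~\ref{lem:entries} and Step~3 hold at all grid points. They extend to
$\mathcal R$ by Lipschitz continuity in $z$, with $\LL$ taken from a nearest
grid point.
\end{proof}

\section{Proofs of the main theorems}

\subsection{Proof of Theorem \ref{thm:local}}

\begin{proof}
We apply the lemmas with $\varepsilon/2$ in place of $\varepsilon$. Let $J'$ be
a compact interval containing $J$ in its interior, with $J'\subset(-2,2)$ in
situation (i). Let $\rho$ be the density of $\mu$, let $\widehat m$ be the
Stieltjes transform of $\mu_{\widehat H_n}$, and put
$\eta_0=n^{-1+\varepsilon/2}$. In Steps 1 and 2 we prove
\begin{equation}\label{eq:smoothed}
 \sup_{x\in J'}\bigl|\pi^{-1}\im\widehat m(x+i\eta_0)-\rho(x)\bigr|\prob0 .
\end{equation}

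\smallskip\noindent\emph{Step 1: Situation (ii).}
Here $d_j\to\kappa_j$, so \eqref{eq:small} holds. Take any sequence of outcomes
satisfying the conclusion of Lemma~\ref{lem:small}, and any points
$z_n=x_n+i\eta_0$ with $x_n\in J'$. Let $\LL_n$ be the corresponding measures.
Every subsequence has a further one along which $x_n\to x$ and $\LL_n$ converges
weakly to a measure $\LL$ on the compact set $\mathbb D$. By \eqref{eq:approx},
$\LL$ and $\Phi_{\kappa_1,\kappa_2,x+\omega}\LL$ have the same mixed moments, so
they are equal. Lemma~\ref{lem:tree} gives
$m(z_n)\to m_{\tau_{\kappa_1,\kappa_2}}(x+\omega)$. The outcomes and points were
arbitrary, so \eqref{eq:smoothed} follows from \eqref{eq:shift}.

\smallskip\noindent\emph{Step 2: Situation (i).}
By passing to subsequences, we may assume that $s^2/\log n\to\infty$ or that
$s^2=O(\log n)$. In the first case \eqref{eq:smoothed} follows from
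Lemma~\ref{lem:large}.

In the second case, $np(1-p)=O(\log n)$ and $np/\log n\to\infty$ force $p\to1$.
The formula for $\nu$ and the assumption $p'\ge\frac12$ then give
$d=O(\log n)$. Put $s_1^2=d_1+3d_2$. Since $\nu$ is the variance of $X_{uv}$, we
have $s_1^2=s^2+O(nq^2)=s^2+o(1)$. In particular $d\to\infty$, and
Lemma~\ref{lem:small} applies.

Let $z=s(x+i\eta_0)$ with $x\in J'$, let $\zeta=z+\omega$, and take $\LL$ from
that lemma. Let $Y$ be as in \eqref{eq:Phi}, with Poisson means $d_1,d_2$, and
put $g'=-1/(\zeta+Y)$. In this step, expectations refer only to $Y$. Set
$M=\int g\,d\LL$ and $\beta=\int|g|^2d\LL$. Then
\[
 \EE Y=s_1^2M,\quad\EE|Y-\EE Y|^2\le3s_1^2\beta,\quad
 \EE g'=M+O(L^{-1/4}),\quad\EE|g'|^2=\beta+O(L^{-1/4}).
\]
The error $L^{-1/4}$ is smaller than every fixed power of $1/s_1$.

We claim that $\beta=O(s_1^{-2}\log s_1)$. Put $t=s_1^2\im M$, and note that
$|g'|^2=\im g'/\im(\zeta+Y)$. If $t\le96\log s_1$, the claim follows from
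$|g'|^2\le2\im g'$. Otherwise we use that $\im Y$ is a compound Poisson variable
with mean $t$ and jumps in $[0,6]$. Chernoff's bound gives
$\PP(\im Y\le t/2)\le e^{-t/48}$. Hence
\[
 \EE|g'|^2\le\frac2t\,\EE\im g'+2e^{-t/48}=O(s_1^{-2}),
\]
and the claim holds again.

Now take expectations in $1+(\zeta+\EE Y)g'=-(Y-\EE Y)g'$. The Cauchy--Schwarz
inequality gives
\[
 |1+\zeta M+s_1^2M^2|=O(s_1^{-1}\log s_1).
\]
Since $\zeta/s_1=x+o(1)$, inequality \eqref{eq:stability} shows that
$s_1M-\msc(\zeta/s_1)\to0$, uniformly for $x\in J'$. Finally
$\widehat m(x+i\eta_0)=s\,m(z)=s_1M+o(1)$, which proves \eqref{eq:smoothed}.

\smallskip\noindent\emph{Step 3: Count eigenvalues.}
By \eqref{eq:smoothed}, with probability tending to one, every interval of
length $\eta_0$ in $J'$ has $\mu_{\widehat H_n}$-mass $O(\eta_0)$. For an
interval $I\subseteq J$, the convolution of $\one_I$ with the Poisson kernel of
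width $\eta_0$ differs from $\one_I$ at a point $t$ by
$O(\eta_0/(\eta_0+\dist(t,\partial I)))$. Integrating against
$\mu_{\widehat H_n}$, we obtain, uniformly in $I$,
\[
 \mu_{\widehat H_n}(I)=\frac1\pi\int_I\im\widehat m(x+i\eta_0)\,dx
 +O(\eta_0\log n).
\]
The density $\rho$ is bounded below on $J$, and
$\eta_0\log n=o(n^{-1+\varepsilon})$. This proves \eqref{eq:local}.

\smallskip\noindent\emph{Step 4: Bound the eigenvectors.}
If $H\phi=\lambda\phi$ and $\|\phi\|=1$, then
$|\phi_v|^2\le\eta\im G_{vv}(\lambda+i\eta)$ for every $\eta>0$. When
$s^2/\log n\to\infty$, take $\eta=s\eta_0$ and use Lemma~\ref{lem:large}. This
gives \eqref{eq:deloc} with $\BB=\emptyset$. In the other cases, take
$\eta=\eta_0$ and use Lemma~\ref{lem:small}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:global}}

\begin{proof}
If $n\nu$ does not tend to infinity, it is bounded along a subsequence. Then
$np(1-p)$ is bounded, so along a further subsequence either $np$ or $n(1-p)$ has
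a finite limit. In the latter case $p\to1$, and $n(1-p')$ is bounded because
$p'\ge\frac12$. Thus we reach type (ii) or (iii). The limit for type (i) is
\cite[Theorem~1]{Mohar2026}.

For type (ii), a ball of fixed radius about a vertex $v$ of $G(n,p)$ converges
in distribution to the corresponding ball of $\mathbb T(\kappa,0)$. On a tree,
conjugation by a diagonal unitary matrix turns $H$ into the ordinary adjacency
matrix. The approximation by finitely supported vectors in the proof of
Lemma~\ref{lem:tree} works for any fixed $z$ with $\im z>0$. It shows that
$\EE G_{vv}(z)\to m_{\tau_{\kappa,0}}(z)$, uniformly in $v$. By
\eqref{eq:minor}, changing the pairs at one vertex changes $m(z)$ by at most
$6/(n\eta)$. The vertex exposure martingale therefore gives
$m(z)-\EE m(z)\prob0$. Convergence of the Stieltjes transforms proves the
assertion.

For type (iii) with $\kappa_1+\kappa_2>0$, Theorem~\ref{thm:local}(ii) gives
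convergence on every bounded interval. This suffices, since the limit is a
probability measure. If $\kappa_1=\kappa_2=0$, the expected number of defects is
$o(n)$. So $n^{-1}\rank(H-T)\prob0$, and $\mu_H$ has the same limit as $\mu_T$.
That limit is $\Cau$, by \cite[Section~6.3]{Mohar2026}.

It remains to exclude a semicircle limit for types (ii) and (iii), under any
affine normalization. We consider the expected spectral measures, which converge
to the same limits. For type (ii), isolated vertices give $\EE\mu_{H_n}$ an atom
of mass at least $e^{-\kappa}-o(1)$. Its affine images cannot converge to a
measure without atoms. For type (iii), the limit has unbounded support and so is
not an affine image of $\scm$. The convergence of types theorem completes the
proof.
\end{proof}

\section{Special cases and interpretation}

\subsection{Biased tournaments}

For $p=1$ the density condition is automatic, and the outcome depends only on
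the number of reversed arcs per vertex.
\begin{center}
\begin{tabular}{llll}
\toprule
Limit of $n(1-p')$ & Matrix & Limiting law & Local law proved on\\
\midrule
$\infty$ & $H_n/\sqrt{3np'(1-p')}$ & $\scm$ & compact parts of $(-2,2)$\\
$\kappa\in(0,\infty)$ & $H_n$ & $\Cau*\tau_{0,\kappa}$ & bounded intervals\\
$0$ & $H_n$ & $\Cau$ & (global law only)\\
\bottomrule
\end{tabular}
\end{center}
In the middle row, a positive proportion of the eigenvalues of the random part
$X$ are exactly zero. For $\kappa<1$, its graph even splits into components of
size $O(\log n)$. Adding the deterministic matrix $T$ spreads these eigenvalues
out, and the smoothing is effective down to the scale $n^{-1+\varepsilon}$.

\subsection{Why the restrictions are needed}\label{sect:sharp}

The exponent $-1$ in \eqref{eq:local} is optimal, since $J$ always contains an
interval of length $|J|/(2n+2)$ without eigenvalues.

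The density condition in Theorem~\ref{thm:local}(i) cannot be dropped. Suppose
that $np\to\infty$ and $np\le(1-\delta)\log n$ for some $\delta>0$. Then
$n\nu\to\infty$, but with probability tending to one there are at least
$n^{\delta/2}$ isolated vertices. Each contributes a zero eigenvalue. So
\eqref{eq:local} fails near zero when $\varepsilon<\delta/2$.

The exceptional set is needed in Theorem~\ref{thm:local}(ii) when $\kappa_2>0$.
Let $Z$ count the vertices $v$ for which the reversed arc $v+2\to v$ is the only
defect meeting $\{v,v+1,v+2\}$. Then
$\EE Z\to\kappa_2e^{-3(\kappa_1+\kappa_2)}$ and $\EE Z^2=O(1)$, so $\PP(Z>0)$
stays bounded away from zero. Such a triple is a directed triangle, and every
other row of $H$ is constant on it. The two Fourier vectors of the triangle with
sum zero are therefore eigenvectors of $H$. They are supported on three vertices
and have eigenvalues $1$ and $-2$.

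\subsection{Further questions}

We have not treated the edges $\pm2$, the optimal error in \eqref{eq:local}, or
the local law when $n\nu\to0$. It would also be interesting to know whether
reversing $\Theta(n)$ random arcs of the transitive tournament already produces
the eigenvalue spacings of the Gaussian unitary ensemble.

\end{document}
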